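# Partial Regularization for Saddle Point Seeking in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruszczyński proved that a method based on partial regularization converges to a saddle point of a finite convex-concave function in Euclidean space, provided that one exists. We determine how far this result extends in Banach spaces. Suppose that the function is separately continuous and that the bounded parts of both feasible sets are weakly compact, as is the case in every reflexive space. We keep the prediction step and replace the correction step by an aggregated dual ascent step, with projections taken in a locally uniformly rotund norm. The resulting method converges in norm to the nearest saddle point if there is one, and otherwise drives a lower bound on the distance to the saddle points to infinity. It stores a fixed number of vectors, and it needs neither uniform convexity of the space nor any bound on the subgradients. The compactness condition is also necessary. If it fails, no deterministic method using values, subgradients and uniform approximations of the function converges, even weakly, on all Lipschitz problems with a unique saddle point.

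**Key words:** Saddle point, regularization, reflexive space, weak compactness, strong convergence.

## 1. Introduction

Let $\mathcal E$ and $\mathcal F$ be real Banach spaces, let $X\subset\mathcal E$ and $Y\subset\mathcal F$ be nonempty closed convex sets, and let $L:\mathcal E\times\mathcal F\to R$ be convex and continuous in the first variable and concave and continuous in the second. We look for a *saddle point*, that is, a pair $(\hat x,\hat y)\in X\times Y$ with

$$L(\hat x,y)\le L(x,\hat y)\quad\text{for all }x\in X,\ y\in Y. \tag{1.1}$$

The proximal point method reduces (1.1) to a sequence of regularized saddle point problems. Ruszczyński [20] showed that in Euclidean spaces these can be avoided. Each player solves a regularized problem in its own variable, and the two predictions yield a subgradient step. By Theorem 2 of [20], the iterates converge whenever a saddle point exists, with no smoothness assumption. The proof uses the inner product, compactness of bounded sets, and boundedness of subgradients on bounded sets. All three may fail in a Banach space.

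In Hilbert spaces, norm convergence can be forced by Haugazeau's projections onto two halfspaces [11, 21]. This has also been done for explicit methods with bounded subgradients [5]. The two-halfspace scheme extends to uniformly convex and uniformly smooth spaces [12]. Its Bregman versions [3, 19] are stated for reflexive spaces, but they need a kernel that is uniformly convex on bounded sets. Such a kernel exists only if the space has an equivalent uniformly convex norm (see [6]), and many reflexive spaces have none [10].

The approaches we know that reach general reflexive spaces either solve a regularized copy of the whole problem at each step [8], or project onto the intersection of all earlier cuts [15]. Recent convergence results for saddle functions assume a Hilbert space and smoothness in one variable [7], or use saddle point subproblems in Hadamard spaces [17].

Call a closed convex set *boundedly weakly compact* if its intersection with every closed ball is weakly compact. All closed convex sets in a reflexive space have this property, and so do order intervals in $L^1$. We prove that it is the exact condition under which Theorem 2 of [20] has an extension.

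* If $X$ and $Y$ are boundedly weakly compact, a partial regularization method with fixed memory converges in norm to a saddle point if one exists, and its dual values tend to infinity otherwise (Theorem 1). Besides the predictions, it uses only projections onto $X$ and $Y$ in a suitable equivalent norm. The predictions can themselves be computed from values and subgradients (Proposition 1).
* If $X$ or $Y$ is not boundedly weakly compact, every deterministic method that uses values, subgradients and uniform approximations of $L$ fails on some Lipschitz function with a unique saddle point (Theorem 2).

Both results are qualitative, and we claim no rate of convergence.

The idea behind Theorem 1 is to merge all cuts into one affine function and to take steps short enough that the dual value grows in proportion to the stepsize. If progress stalled, the stepsizes would be summable. The aggregate would then converge in norm, and continuity of the projection at one point would give a contradiction. This argument takes the place of uniform convexity. Aggregation of cuts goes back to Kiwiel [16], and under-relaxed dual ascent was studied by Tseng [23]. Our estimate for unbounded subgradients adapts the quasi-boundedness argument of Browder and Hess [9]. Theorem 2 codes trees by convex sets. Kaufman [13] used a related coding to show that norm attainment can be a non-Borel property in nonreflexive spaces.

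Section 2 prepares the tools, section 3 states the method, and section 4 proves its convergence. Section 5 contains the converse, and section 6 treats programs with infinitely many blocks.

We write $Z=X\times Y$, $z=(x,y)$, $w=(\xi,\eta)$ and $\|z\|^2=\|x\|^2+\|y\|^2$. Subgradients of $L$ in $x$ and supergradients in $y$ are denoted by $L_x$ and $L_y$. All affine functions are continuous, and $\nabla\Lambda$ is the linear part of an affine function $\Lambda$.

## 2. The game and the projections

In sections 2–4 the sets $X$ and $Y$ are boundedly weakly compact. A norm is *locally uniformly rotund* (LUR) if

$$2\|p\|^2+2\|p_k\|^2-\|p+p_k\|^2\to0\quad\text{implies}\quad\|p_k-p\|\to0 .$$

By Troyanski's theorem [22], a Banach space generated by a weakly compact set has an equivalent LUR norm. This applies to the closed linear spans of $X$ and $Y$. We replace $\mathcal E$ and $\mathcal F$ by these spans and assume that their norms are LUR. The product norm is then LUR as well. Uniformly convex norms need no change.

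Put

$$\Psi(z,w)=L(x,\eta)-L(\xi,y).$$

This function is convex and continuous in $z$, concave and continuous in $w$, and $\Psi(z,z)=0$. By (1.1), a point $\hat z\in Z$ is a saddle point if and only if $\Psi(\hat z,w)\le0$ for all $w\in Z$. For $\rho>0$ and $z\in Z$ let

$$V(z)=\max_{w\in Z}\Big[\Psi(z,w)-\frac\rho2\|w-z\|^2\Big]\ \ge 0. \tag{2.1}$$

The maximization splits into one problem in $\xi$ and one in $\eta$. These are the subproblems of the two players in [20], and $V$ is the difference of their regularized objectives.

**Lemma 1.** *If $z^k\in Z$ converge weakly to $\hat z$ and $V(z^k)\to0$, then $\hat z$ is a saddle point.*

**Proof.** Let $w\in Z$ and $0<s<1$. By concavity and (2.1),

$$s\Psi(z^k,w)\le\Psi\big(z^k,z^k+s(w-z^k)\big)\le V(z^k)+\frac{\rho s^2}2\|w-z^k\|^2 .$$

The sequence is bounded. Dividing by $s$, and letting first $k\to\infty$ and then $s\to0$, we get $\limsup_k\Psi(z^k,w)\le0$. Since $\Psi(\cdot,w)$ is weakly lower semicontinuous, $\Psi(\hat z,w)\le0$. □

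Fix an *anchor* $a\in Z$ and define

$$R(z)=\tfrac12\|z-a\|^2,\qquad J(z,z')=R(z)+R(z')-2R\Big(\frac{z+z'}2\Big)\ge0 .$$

The LUR property says that, for fixed $z$,

$$J(z_k,z)\to0\quad\text{implies}\quad\|z_k-z\|\to0. \tag{2.2}$$

For an affine function $\Lambda$ consider the problem

$$m(\Lambda)=\min_{z\in Z}\,[R(z)+\Lambda(z)]. \tag{2.3}$$

It does not involve $L$, and it splits into a problem in $x$ and a problem in $y$. In Hilbert spaces its solution is the orthogonal projection of $a-\nabla\Lambda$ onto $Z$.

**Lemma 2.** *Problem (2.3) has a unique solution $z(\Lambda)$. It depends only on $\nabla\Lambda$, the dependence is norm-to-norm continuous, and*

$$J(z(\Lambda),z)\le R(z)+\Lambda(z)-m(\Lambda)\quad\text{for all }z\in Z. \tag{2.4}$$

**Proof.** The objective is coercive and weakly lower semicontinuous, so a solution $\bar z$ exists. Its value at the midpoint of $\bar z$ and $z$ is at least $m(\Lambda)$. Hence

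$$2m(\Lambda)\le m(\Lambda)+R(z)+\Lambda(z)-J(\bar z,z),$$

which is (2.4). Uniqueness follows from (2.2).

Let $u_k=\nabla\Lambda_k\to u=\nabla\Lambda$ and $z_k=z(\Lambda_k)$. Comparing $z_k$ with $a$ gives $\|z_k-a\|\le2\|u_k\|$, so $\{z_k\}$ is bounded. By (2.4) for $\Lambda_k$ and the optimality of $\bar z$ for $\Lambda$,

$$J(z_k,\bar z)\le R(\bar z)-R(z_k)+\langle u_k,\bar z-z_k\rangle\le\langle u_k-u,\bar z-z_k\rangle\to0 .$$

Now apply (2.2). □

## 3. The method

The method maintains an affine function $\Lambda_k$ that is nonpositive at every saddle point. Its iterate is $z^k=(x^k,y^k)=z(\Lambda_k)$, and its *dual value* is $m_k=m(\Lambda_k)$.

**Initialization.** Choose $z^0\in Z$, $\rho>0$, and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Put $a=z^0$, $\Lambda_0=0$ and $k=0$.

**Prediction.** Find $w^k=(\xi^k,\eta^k)\in Z$ such that $E_k=\Psi(z^k,w^k)$ satisfies

$$E_k-\frac\rho2\|w^k-z^k\|^2\ge V(z^k)-\varepsilon_k. \tag{3.1}$$

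**Direction finding.** Form the cut

$$c_k(z)=E_k+\langle L_x(x^k,\eta^k),x-x^k\rangle-\langle L_y(\xi^k,y^k),y-y^k\rangle .$$

Put $\Delta_k=c_k$ if $E_k\ge-\Lambda_k(z^k)$, and $\Delta_k=-\Lambda_k$ otherwise.

**Stepsize calculation.** Let $\sigma_k=\Delta_k(z^k)$. If $\sigma_k\le0$, put $\tau_k=0$. Otherwise let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ for which

$$\Delta_k\big(z(\Lambda_k+\tau\Delta_k)\big)\ge\frac{\sigma_k}2. \tag{3.2}$$

**Step.** Put $\Lambda_{k+1}=\Lambda_k+\tau_k\Delta_k$ and $z^{k+1}=z(\Lambda_{k+1})$, and repeat from Prediction with $k+1$ in place of $k$.

The search in (3.2) is finite by Lemma 2, and it makes no evaluations of $L$. The aggregate $\Lambda_k$ is stored as one functional and one number. The predictions and the two subgradients are those of [20]; the aggregation, the shrinking direction $-\Lambda_k$ and the stepsize rule are the changes. Note that

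$$\sigma_k=\max\{E_k,-\Lambda_k(z^k)\},\qquad c_k\le\Psi(\cdot,w^k). \tag{3.3}$$

## 4. Convergence

We first analyze the stepsize rule for general directions, because the result will be used twice.

**Lemma 3.** *Let $\Lambda_0$ be affine, and let $\Lambda_{k+1}=\Lambda_k+\tau_k\Delta_k$, where*

$$\Delta_k=\ell_k-\alpha_k\Lambda_k,\qquad \ell_k\text{ affine},\quad\alpha_k\in\{0,1\}.$$

*Let $z^k=z(\Lambda_k)$ and $m_k=m(\Lambda_k)$, and let $\sigma_k$ and $\tau_k$ be as in the stepsize calculation. Then $\{m_k\}$ is nondecreasing.*

*Suppose further that $\{m_k\}$ is bounded, and that there are a continuous function $\Theta:\mathcal E\times\mathcal F\to R$ and a constant $c\ge0$ such that*

$$\ell_k\le\Theta+c\,\sigma_k\quad\text{whenever }\sigma_k>0. \tag{4.1}$$

*Then $\liminf_k\sigma_k\le0$.*

**Proof.** By (2.3) and (3.2),

$$m_{k+1}=R(z^{k+1})+\Lambda_k(z^{k+1})+\tau_k\Delta_k(z^{k+1})\ge m_k+\tfrac12\tau_k\sigma_k .$$

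This proves monotonicity. Suppose that the second assertion is false. After dropping finitely many terms, we have $\sigma_k\ge\varepsilon>0$ for all $k$. Since $\{m_k\}$ is bounded,

$$\sum_k\tau_k\sigma_k<\infty,\qquad\sum_k\tau_k<\infty. \tag{4.2}$$

We first show that $u_k=\nabla\Lambda_k$ converges in norm. Choose $\delta>0$ and $C>0$ with $\Theta\le C$ on the closed ball of radius $\delta$ about $a$. Taking the supremum over this ball in (4.1) gives

$$\delta\|\nabla\ell_k\|\le C+c\,\sigma_k-\ell_k(a). \tag{4.3}$$

As $a\in Z$ and $R(a)=0$, we have $\Lambda_k(a)\ge m_k\ge m_0$. Consequently,

$$\Lambda_{k+1}(a)-\Lambda_k(a)=\tau_k\ell_k(a)-\tau_k\alpha_k\Lambda_k(a)\le\tau_k\ell_k(a)+\tau_k|m_0| .$$

Summation yields, for every $N$,

$$-\sum_{k<N}\tau_k\ell_k(a)\le\Lambda_0(a)-m_0+|m_0|\sum_k\tau_k .$$

Together with (4.2) and (4.3), this shows that $\sum_k\tau_k\|\nabla\ell_k\|<\infty$. Now

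$$u_{k+1}=(1-\tau_k\alpha_k)u_k+\tau_k\nabla\ell_k,\qquad 0\le\tau_k\alpha_k\le1,$$

so $\{u_k\}$ is bounded. It follows that $\sum_k\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges in norm to some $u$.

Let $\hat z=z(u)$ and $\tilde z^k=z(\Lambda_k+2\tau_k\Delta_k)$. The linear part of $\Lambda_k+2\tau_k\Delta_k$ is $2u_{k+1}-u_k$, which also tends to $u$. By Lemma 2, both $z^k$ and $\tilde z^k$ converge to $\hat z$ in norm. In particular, $\Lambda_k(z^k)=m_k-R(z^k)$ is bounded, so $\ell_k(z^k)=\sigma_k+\alpha_k\Lambda_k(z^k)$ is bounded below.

Choose $\delta'>0$ and $C'$ with $\Theta\le C'$ on the closed ball of radius $2\delta'$ about $\hat z$. For large $k$ this ball contains the ball of radius $\delta'$ about $z^k$, and (4.1) gives

$$\delta'\|\nabla\ell_k\|\le C'+c\,\sigma_k-\ell_k(z^k).$$

Since $\sigma_k\ge\varepsilon$ and $\{u_k\}$ is bounded, there is a constant $C''$ such that $\|\nabla\Delta_k\|\le C''\sigma_k$ for all large $k$.

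Finally, $\tau_k<1$ for large $k$, so the stepsize $2\tau_k$ violates (3.2). Therefore

$$\frac{\sigma_k}2<\Delta_k(z^k)-\Delta_k(\tilde z^k)\le C''\sigma_k\|z^k-\tilde z^k\| .$$

This contradicts $\|z^k-\tilde z^k\|\to0$. □

**Theorem 1.** *Let $X$ and $Y$ be boundedly weakly compact, let the norms be LUR, and let $L$ be finite, convex-concave and separately continuous. Then the method has the following properties.*

(a) *If $L$ has a saddle point on $X\times Y$, there is a unique saddle point $z^*$ nearest to $z^0$. The sequence $\{z^k\}$ converges to $z^*$ in norm, and $m_k\uparrow\frac12\|z^*-z^0\|^2$.*

(b) *If $L$ has no saddle point on $X\times Y$, then $m_k\uparrow\infty$.*

**Proof.** The method has the form considered in Lemma 3, with $(\ell_k,\alpha_k)$ equal to $(c_k,0)$ or $(0,1)$. Hence $m_k$ increases from $m_0=0$ to a limit $\bar m\le\infty$.

Let $\hat z$ be any saddle point. By (3.3), $c_k(\hat z)\le\Psi(\hat z,w^k)\le0$. Since $0\le\tau_k\le1$, induction gives $\Lambda_k(\hat z)\le0$ for all $k$. Then (2.4) implies

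$$0\le J(z^k,\hat z)\le R(\hat z)-m_k. \tag{4.4}$$

In particular, $\bar m\le R(\hat z)$ for every saddle point $\hat z$.

Assume now that $\bar m<\infty$. We shall find a saddle point $z^*$ with $R(z^*)\le\bar m$. To verify (4.1), define on $\mathcal E\times\mathcal F$ the function

$$\Phi(z)=\sup_{w\in Z}\big[\Psi(z,w)-\|w-a\|^2\big]. \tag{4.5}$$

It is finite, because the continuous concave function $\Psi(z,\cdot)$ has an affine majorant. It is convex and lower semicontinuous, being a supremum of continuous convex functions. A finite lower semicontinuous convex function on a Banach space is continuous, so $\Phi$ is continuous.

From (3.1) and (3.3) we obtain

$$V(z^k)+\frac\rho2\|w^k-z^k\|^2\le\sigma_k+\varepsilon_k,\qquad R(z^k)=m_k-\Lambda_k(z^k)\le\bar m+\sigma_k. \tag{4.6}$$

With $\bar\varepsilon=\sup_k\varepsilon_k$, it follows that

$$\|w^k-a\|^2\le2\|w^k-z^k\|^2+4R(z^k)\le\frac{4\bar\varepsilon}\rho+4\bar m+\Big(4+\frac4\rho\Big)\sigma_k .$$

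Moreover, $c_k\le\Psi(\cdot,w^k)\le\Phi+\|w^k-a\|^2$. Thus (4.1) holds for both kinds of direction, with

$$\Theta=\max\{\Phi,0\}+\frac{4\bar\varepsilon}\rho+4\bar m,\qquad c=4+\frac4\rho .$$

By Lemma 3, there is a subsequence along which $\limsup\sigma_k\le0$. Along it, (4.6) gives $V(z^k)\to0$ and $\limsup R(z^k)\le\bar m$. The subsequence is bounded, so by the Eberlein–Šmulian theorem a further subsequence converges weakly to some $z^*\in Z$. By Lemma 1, $z^*$ is a saddle point, and weak lower semicontinuity of the norm gives $R(z^*)\le\bar m$.

We have shown that $\bar m<\infty$ if and only if a saddle point exists, which proves (b). In that case $R(z^*)=\bar m$ is the least value of $R$ at a saddle point. By (4.4), $J(z^k,z^*)\to0$ along the whole sequence, and (2.2) gives $\|z^k-z^*\|\to0$. The same argument applies to every saddle point at which $R$ equals $\bar m$, so $z^*$ is the only one. □

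The predictions can be computed by the same ascent. Fix $z\in Z$ and $\varepsilon>0$, take $z$ as the anchor, and put $h=-\Psi(z,\cdot)/\rho$. A *tangent* of $h$ at $w$ is an affine minorant of $h$ that is exact at $w$. One is obtained from $L(x,\eta)$, $L(\xi,y)$, $L_x(\xi,y)$ and $L_y(x,\eta)$.

Start with a tangent $\Lambda_0$ at $z$. At step $j$, let $w^j=z(\Lambda_j)$, let $\ell_j$ be a tangent at $w^j$, and put $\Delta_j=\ell_j-\Lambda_j$ and $\sigma_j=\Delta_j(w^j)$. Stop if $\rho\sigma_j\le\varepsilon$. Otherwise find $\tau_j$ by (3.2) and put $\Lambda_{j+1}=\Lambda_j+\tau_j\Delta_j$. This is a conditional gradient method for the dual problem (cf. [2]).

**Proposition 1.** *Under the assumptions of Theorem 1, this procedure stops after finitely many steps, at a point $w^j$ that solves (2.1) to within $\varepsilon$.*

**Proof.** Each $\Lambda_j$ is a convex combination of minorants of $h$. Hence

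$$m(\Lambda_j)\le\min_Z(R+h)=-\frac{V(z)}\rho\le R(w^j)+h(w^j)=m(\Lambda_j)+\sigma_j .$$

Thus $\rho\sigma_j$ bounds the error in (2.1), and the dual values are bounded. If the procedure never stopped, Lemma 3 with $\Theta=h$ and $c=0$ would contradict $\sigma_j>\varepsilon/\rho$. □

With positive tolerances $\varepsilon_k$, the whole method therefore uses $L$ only through values and subgradients, and it still stores a fixed number of vectors.

The proofs use slightly less than we assumed. It is enough that $L(\cdot,y)$ be convex and continuous for $y\in Y$, that $L(x,\cdot)$ be concave and continuous for $x\in X$, and that the function (4.5) be finite. We shall need this remark in section 6.

## 5. Necessity of weak compactness

We now return to arbitrary Banach spaces and allow methods much stronger than ours. An *oracle method* knows $X$ and $Y$. It makes a sequence of queries and announces an iterate after each one. Queries and iterates are arbitrary functions of the earlier answers, with no restriction on memory or computation. There are two kinds of query.

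* A point $(x,y)$. The answer is $L(x,y)$ together with some $L_x(x,y)$ and $L_y(x,y)$.
* A number $\varepsilon>0$. The answer is an entire convex-concave function $\tilde L$ with $\sup|L-\tilde L|\le\varepsilon$.

With queries of the second kind, a method can solve regularized subproblems, including saddle point subproblems, to any prescribed positive accuracy in value.

We use three published results.

* (Kadets–Pełczyński; [1, Theorem 1.5.6].) A bounded set in a Banach space contains a basic sequence if it is bounded away from $0$ and its weak closure is not weakly compact.
* (Lusin–Souslin; [14, 13.7].) Every Borel subset of $\mathbb N^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.
* ([14, 22.4].) No single class $\mathbf\Sigma^0_\alpha$ with $\alpha<\omega_1$ contains all Borel subsets of $\mathbb N^{\mathbb N}$.

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an infinite sequence all of whose initial segments belong to the tree. Identifying trees with their indicator functions, we give the set $\mathcal T$ of all trees the product topology. The next lemma is known (see [4]), and we include its short proof.

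**Lemma 4.** *No Borel set $B\subset\mathcal T$ contains all trees with exactly one branch and contains no tree without branches.*

**Proof.** Suppose that $B$ is such a set, and that it is of class $\mathbf\Sigma^0_\alpha$. Let $A\subset\mathbb N^{\mathbb N}$ be Borel. By the Lusin–Souslin theorem, there is a closed set $G\subset\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose section $G_p$ is a single point for $p\in A$ and is empty for $p\notin A$.

Let $T(p)$ consist of the empty sequence and of all $s$, of any length $n$, such that $(p|_n,s)$ extends to an element of $G$. The map $p\mapsto T(p)$ is continuous. Since $G$ is closed, the branches of $T(p)$ are exactly the points of $G_p$. Hence $A$ is the preimage of $B$, and so it is of class $\mathbf\Sigma^0_\alpha$. As $A$ was arbitrary, this contradicts the third result above. □

**Lemma 5.** *If $X$ is not boundedly weakly compact, it contains a bounded basic sequence $\{e_n\}$ such that*

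$$S=\Big\{\sum_nt_ne_n:\ t_n\ge0,\ \sum_nt_n=1\Big\}$$

*is a closed subset of $X$, and the coefficient map from $S$ to $\ell^1$ is continuous.*

**Proof.** Let $X_0$ be an intersection of $X$ with a closed ball that is not weakly compact. Its weak\* closure in $\mathcal E^{**}$ contains a point $x^{**}\notin\mathcal E$. Choose $\varphi\in\mathcal E^*$ with $x^{**}(\varphi)=2$.

The set $\{x\in X_0:\varphi(x)\ge1\}$ is weakly closed, bounded, and bounded away from $0$. It is not weakly compact, since its weak\* closure contains $x^{**}$. Hence it contains a basic sequence $\{e_n\}$. We have $S\subset X$ because $X$ is closed and convex.

Let $x_i=\sum_nt^i_ne_n\in S$ converge to $x$. Then $x=\sum_nt_ne_n$ with $t_n=\lim_it_n^i$. Denote the basis projections by $P_N$. Since $\varphi(e_n)\ge1$,

$$\limsup_i\sum_{n>N}t^i_n\le\lim_i\varphi(x_i-P_Nx_i)=\varphi(x-P_Nx).$$

The right side tends to $0$ as $N\to\infty$. Therefore $t^i\to t$ in $\ell^1$, and $x\in S$. □

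**Theorem 2.** *Suppose that $X$ or $Y$ is not boundedly weakly compact. For every oracle method there is a convex-concave function $L$, 1-Lipschitz in each variable and with exactly one saddle point on $X\times Y$, and there are correct answers to the queries, such that the iterates do not converge weakly to the saddle point.*

**Proof.** By symmetry, let $X$ be the set in question, and take $\{e_n\}$ and $S$ from Lemma 5. Enumerate the finite sequences of natural numbers as $s_1,s_2,\dots$, and write $e_s$ and $t_s$ for $e_j$ and $t_j$ when $s=s_j$. Let $sn$ denote $s$ followed by $n$. Put

$$K=\Big\{\sum_st_se_s\in S:\ t_s=2\sum_nt_{sn}\text{ for every }s\Big\}.$$

This set is convex and bounded, and it is closed by Lemma 5. For every $\beta\in\mathbb N^{\mathbb N}$ it contains the point

$$p_\beta=\sum_{n\ge0}2^{-n-1}e_{\beta|_n}.$$

Extend the $j$th coordinate functional to $\mathcal E$ by the Hahn–Banach theorem, and scale it by a positive factor to obtain $g_j$ of norm one. For a tree $T$ and an integer $N\ge0$ define

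$$f_{T,N}(x)=\max\Big\{\operatorname{dist}(x,K),\ \max_{j\le N,\ s_j\notin T}2^{-j}|g_j(x)|\Big\},\qquad f_T=\sup_Nf_{T,N},$$

where an empty maximum is zero. These functions are convex, nonnegative and 1-Lipschitz. If $C$ bounds the norm on $K$, then $|g_j(x)|\le\operatorname{dist}(x,K)+C$, and so

$$0\le f_T-f_{T,N}\le2^{-N}C. \tag{5.1}$$

Fix $y^0\in Y$ and let $L_T(x,y)=f_T(x)-\|y-y^0\|$.

Suppose that $T$ has exactly one branch $\beta$. The zeros of $f_T$ are the points of $K$ whose coefficients are supported in $T$. For such a point, every $s$ in the support has a successor $sn$ in the support. Hence every such $s$ lies on a branch of $T$, which must be $\beta$. The equations defining $K$ then force the point to be $p_\beta$. Conversely, $f_T(p_\beta)=0$. Thus $(p_\beta,y^0)$ is the unique saddle point of $L_T$.

We next prescribe the answers for $L_T$, for every tree $T$.

* For a query $\varepsilon$, take the least $N$ with $2^{-N}C\le\varepsilon$, and return $f_{T,N}(x)-\|y-y^0\|$ as $\tilde L$. This is correct by (5.1).
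* For a query $(x,y)$, take the least $N$ with $f_{T,N}(x)=f_T(x)$. It exists because $2^{-j}|g_j(x)|\to0$. Return the value and subgradients of $f_{T,N}(\cdot)-\|\cdot-\,y^0\|$, the latter chosen by a fixed rule. This is correct because $f_{T,N}\le f_T$, with equality at $x$.

For a given query, the answer is determined by $N$ and $T\cap\{s_1,\dots,s_N\}$. By (5.1), $f_T(x)$ is continuous in $T$, so $N$ is a Borel function of $T$. Each query therefore splits $\mathcal T$ into countably many Borel sets on which the answer is constant. By induction, the $x$-component $x^k(T)$ of the $k$th iterate is constant on each member of a countable Borel partition of $\mathcal T$. In particular, every map $T\mapsto g_j(x^k(T))$ is Borel.

Let $B$ be the set of trees $T$ for which all the limits $\gamma_j(T)=\lim_kg_j(x^k(T))$ exist and the set $\{s_j:\gamma_j(T)>0\}$ has three properties: it is nonempty, it is contained in $T$, and it contains an immediate successor of each of its elements. The set $B$ is Borel, and every tree in $B$ has a branch.

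If the theorem were false for the given method, $x^k(T)$ would converge weakly to $p_\beta$ whenever $T$ has exactly one branch $\beta$. All such trees would then belong to $B$, contrary to Lemma 4. □

**Corollary 1.** *For nonempty closed convex sets $X\subset\mathcal E$ and $Y\subset\mathcal F$, the following statements are equivalent. In (b) and (c), convergence is required for all correct answers.*

(a) *$X$ and $Y$ are boundedly weakly compact.*

(b) *Some oracle method that queries only points converges in norm to a saddle point, for every finite, separately continuous convex-concave function that has one.*

(c) *Some oracle method converges weakly to the saddle point, for every Lipschitz convex-concave function that has exactly one.*

*In particular, (b) holds for all $X$ and $Y$ if and only if $\mathcal E$ and $\mathcal F$ are reflexive.*

**Proof.** Theorem 1 and Proposition 1 give (a)⇒(b), with the current $z^k$ announced after each query. The implication (b)⇒(c) is immediate, and (c)⇒(a) is Theorem 2. For the last assertion, recall that a Banach space is reflexive if and only if its closed unit ball is weakly compact. □

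## 6. Application to decomposable problems

Consider the following version, with infinitely many blocks, of the program studied in [20]:

$$\min\sum_{j=1}^\infty f_j(x_j)\quad\text{subject to}\quad\sum_{j=1}^\infty g_{ij}(x_j)\le b_i\ \ (i=1,\dots,m),\qquad x_j\in X_j .$$

Each $x_j$ lies in a finite-dimensional space $\mathcal E_j$ with a strictly convex norm, and $\mathcal E$ is the $\ell^2$-sum of these spaces. This space is reflexive, and its norm is LUR [18].

Assume that the functions $f_j$ and $g_{ij}$ are convex, that the sets $X_j$ are closed and convex, and that $X=\{x\in\mathcal E:x_j\in X_j\text{ for all }j\}$ is nonempty. Assume also that the series define a continuous function $f$ and Lipschitz functions $g_i$ on $\mathcal E$. Take $Y=R^m_+$ and

$$L(x,y)=f(x)+\sum_{i=1}^my_i\big(g_i(x)-b_i\big).$$

For every $y\in R^m$, the function $L(\cdot,y)$ is bounded below by $-C_y(1+\|\cdot\|)$ for some constant $C_y$. Also, $L(x,\cdot)$ is affine. Hence (4.5) is finite, and Theorem 1 applies by the remark at the end of section 4.

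The predictions decouple as they do in finite dimensions:

$$\eta_i^k=\max\Big\{0,\ y_i^k+\frac{g_i(x^k)-b_i}\rho\Big\},\qquad
\xi_j^k=\arg\min_{\xi_j\in X_j}\Big[f_j(\xi_j)+\sum_iy_i^kg_{ij}(\xi_j)+\frac\rho2\|\xi_j-x_j^k\|^2\Big].$$

So does (2.3). If $\nabla\Lambda_k=(u,v)$, then

$$x_j^k=\arg\min_{x_j\in X_j}\Big[\tfrac12\|x_j-x_j^0\|^2+\langle u_j,x_j\rangle\Big],\qquad y_i^k=\max\{0,\ y_i^0-v_i\}.$$

Whenever the program has an optimal solution with Lagrange multipliers, the iterates converge in norm to such a pair. The objective $f$ need not be smooth, nor bounded on bounded sets.

For example, let $\mathcal E_j=R^j$ with the norm $(\|\cdot\|_\infty^2+j^{-1}\|\cdot\|_2^2)^{1/2}$. Then $\mathcal E$ is isomorphic to the $\ell^2$-sum of the spaces $\ell_\infty^j$, which has no equivalent uniformly convex norm [10]. This case is covered by Theorem 1 and lies outside the hypotheses of the two-halfspace methods [3, 12, 19].
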